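# SHARP CONVERGENCE RATES FOR THE FLOW AND THE MANN ITERATION OF LIPSCHITZ ACCRETIVE MAPPINGS ON REAL $L^p$, $p\ne2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a Lipschitz accretive mapping with a zero, defined on the whole of a real space $L^p$, $1<p<\infty$, $p\neq2$. Let $m$ and $m'$ be the smaller and the larger of $p$ and $p/(p-1)$. We prove that the residual along the flow $u'=-Au$ is $O(t^{-1/(m+1)})$, and that $N$ Mann steps of a suitable constant length include an iterate with residual $O(N^{-1/(2m)})$. With steps $n^{-a}$, where $1/(2m')<a\le1$, the Mann iteration converges weakly to a zero. In $\ell^p$ and $L^p(0,1)$ both rates are optimal in the worst case, and for $0\le a<1/(2m')$ the iterates can be unbounded. The proofs rest on a three-point accretivity inequality. An application is a resolvent-free viscosity method for finding a zero of $A$ that is fixed by a given nonexpansive mapping.

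*AMS Mathematics Subject Classification:* 47H06; Secondary 47H09, 47H20, 47J25.

*Key words and phrases:* Accretive mapping; pseudocontraction; Mann iteration; optimal rate; viscosity approximation.

## 1. Introduction and preliminaries

In what follows $E=L^p(\Omega,\mu)$ is real, $\mu$ is $\sigma$-finite, $1<p<\infty$ and $p\ne2$. With $p'=p/(p-1)$, put
$$m=\min\{p,p'\},\qquad m'=\max\{p,p'\},\qquad \nu=\frac{m-1}{m+1}.$$
An integral sign without limits refers to $\mu$. The letters $c,C$ denote positive constants depending only on $p$ and on any parameter shown as a subscript.

Applied pointwise, $j(s)=|s|^{p-2}s$ maps $E$ onto $E^*$. A mapping $A:E\to E$ is *accretive* if $\langle Ax-Ay,j(x-y)\rangle\ge0$ for all $x,y$.

For mappings defined on a whole uniformly smooth space, Chang, Lee and Chan [4] approximated a zero of $A$ fixed by a nonexpansive mapping $S$ through the scheme
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\big(\beta_nx_n+(1-\beta_n)S(I+rA)^{-1}x_n\big).$$
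It relies on a contraction $f$ and on the resolvent, whose evaluation means solving an equation. No rate is given. How fast can a zero be approached with neither device? What remains is the flow $u'=-Au$ and its discretization
$$x_{n+1}=x_n-r_nAx_n,\tag{1.1}$$
which is the Mann iteration for the pseudocontraction $I-A$.

If $I-A$ is nonexpansive, the residual is $O(t^{-1/2})$ for the flow and $O(n^{-1/2})$ for a constant step in $(0,1)$, in any normed space [1, 6]. Weak convergence in this case is due to Reich [13]. If $A$ is only Lipschitz and accretive, a rotation of the Euclidean plane shows that the residual need not decrease; see also Chidume and Mutangadura [5].

Non-Euclidean norms can help. Davydov et al. [7] proved that (1.1) converges for small steps under weighted $\ell^1$ and $\ell^\infty$ norms on $\mathbb R^d$. Lemmens and van Gaans [10] studied nonexpansive dynamics in strictly convex spaces without a 1-complemented Euclidean plane. The closest result is due to Glück [9]: every eventually norm continuous *linear* contraction semigroup on $E$ converges strongly. That theorem gives no rate.

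We determine three exponents for nonlinear Lipschitz accretive mappings $A:E\to E$ with a zero:

- the residual of the flow is $O(t^{-1/(m+1)})$ (Theorem 2.3);
- the best residual in $N$ suitably chosen Mann steps is $O(N^{-1/(2m)})$ (Theorem 2.3);
- steps $n^{-a}$ give weak convergence when $1/(2m')<a\le1$ (Theorem 2.4).

Theorem 2.5 shows that all three are sharp in $\ell^p$ and $L^p(0,1)$. For $p=4$, for instance, the rates are $t^{-3/7}$ and $N^{-3/8}$, and the critical step exponent is $1/8$. We leave open the endpoint $a=1/(2m')$. The Mann rate is obtained for the last iterate only when $p>2$. Theorem 2.6 returns to the problem of [4].

**Definition 1.1.** A mapping $A:E\to E$ is *admissible* if it is accretive and 1-Lipschitz.

A Lipschitz constant $L$ is reduced to $1$ by replacing $A,t,r_n$ with $A/L,Lt,Lr_n$. The first three lemmas are known.

**Lemma 1.1** [2]. *For admissible $A$, the problem $u'=-Au$, $u(0)=x$, has a unique solution $U(t)x$, $t\ge0$. Each $U(t)$ is nonexpansive and $\|AU(t)x\|$ is nonincreasing. Hence $\|U(t)x-x\|\le t\|Ax\|$ and $\|U(t)x-x+tAx\|\le t^2\|Ax\|$.*

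**Lemma 1.2** (Browder [3]). *If $W:E\to E$ is nonexpansive, $y_n\rightharpoonup y$ and $y_n-Wy_n\to0$, then $Wy=y$.*

**Lemma 1.3** (Xu [14]; see [4, proof of Theorem 2.1, step (IV)]). *Let $W:E\to E$ be nonexpansive with a fixed point, and let $f$ be a contraction of $E$. There is $z\in\operatorname{Fix}W$ such that $\limsup\langle f(z)-z,j(y_n-z)\rangle\le0$ for every bounded sequence with $y_n-Wy_n\to0$.*

The next lemma is false for $p=2$. Its proof perturbs a function on a subset of $\Omega$, an idea used by Martín, Merí and Popov [11] to estimate the numerical index of $L^p$. Put
$$\kappa(a,s)=|a||s-ja|+|s-ja|^{p'}\qquad(a,s\in\mathbb R).$$

**Lemma 1.4.** *There is $K=K(p)\ge1$ with the following property. Let $A$ be admissible, $w=x-y$, $b=Ax-Ay$ and $h=|b|1_{\{|b|>K|w|\}}$. Then*
$$\|h\|^p\le K\langle b,jw\rangle,\qquad \langle b,\sigma\rangle\ge-C\int\kappa(w,\sigma)\quad(\sigma\in L^{p'}).\tag{1.2}$$

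*Proof.* Let $\xi$ take the values $2,-1$ with probabilities $1/3,2/3$. Then $\mathbb E\xi=0$ and $\mathbb Ej(\xi)=(2^{p-1}-2)/3\ne0$. After changing the sign of $\xi$ if necessary, there are $\gamma,\delta,M>0$ with
$$\mathbb Ej(s+\xi)-j(s)\le-\gamma,\qquad|\mathbb E\,\xi j(s+\xi)|\le M\qquad(|s|\le\delta).$$
Put $\lambda=\gamma/(2M)$, $G=\{|w|<\delta\lambda|b|\}$ and $g=\lambda b1_G$.

Mollify $A$ along $V=\operatorname{span}\{w,g\}$ and average its derivative along $V$ over the segment $[y,x]$. This gives linear maps $B_\varepsilon:V\to E$ with $\|B_\varepsilon\|\le1$, $\langle B_\varepsilon v,jv\rangle\ge0$ on $V$, and $B_\varepsilon w\to b$. Take $v=w+\xi g$ and average. Since $\mathbb E\,\xi j(w+\xi g)$ vanishes off $G$,
$$0\le\langle B_\varepsilon w,\mathbb Ej(w+\xi g)\rangle+M\|g\|^p.$$
In the limit, $\langle b,jw\rangle\ge\frac12\gamma\lambda^{p-1}\|b1_G\|^p$. This is the first inequality for large $K$. The second follows from it, from $|b|\le K|w|+h$ and from Young's inequality. □

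From now on, to a *triple* $v_0,v_1,v_2\in E$ we attach the $\mathbb R^2$-valued functions
$$w=(v_1-v_0,\,v_2-v_0),\qquad b=(Av_1-Av_0,\,Av_2-Av_0).$$
On $\mathbb R^2$ we use the Euclidean norm and write $w\wedge b=w_1b_2-w_2b_1$.

**Definition 1.2.** Fix $\ell>0$. A *profile* for $w\in\mathbb R^2$ is a pair of Lipschitz functions $y,\sigma$ on $[0,\ell]$ with $y(0)=w_1$ and $y(\ell)=w_2$. Its *force* is $(-\sigma(0),\sigma(\ell))$, and its *defect* is $\int_0^\ell[\kappa(y',\sigma)+\kappa(y,\sigma')]\,ds$.

**Lemma 1.5.** *Let $A$ be admissible and fix a triple. At each point of $\Omega$ choose, measurably, a profile for $w$, with $|y|+|y'|\le C_\ell|w|$ and $|\sigma|+|\sigma'|\le C_\ell|w|^{p-1}$. Then*
$$\int\mathrm{force}\cdot b\ge-C\int\mathrm{defect}.$$

*Proof.* The curves $y(s)$, $\sigma(s)$ and $\beta(s)=A(v_0+y(s))-Av_0$ are Lipschitz in reflexive spaces, hence differentiable almost everywhere. The left side equals $\int_0^\ell(\langle\beta',\sigma\rangle+\langle\beta,\sigma'\rangle)\,ds$. Estimate (1.2) applies directly to the second term. For the first, apply it to the points $v_0+y(s+\eta)$, $v_0+y(s)$ and the functional $\eta^{p-1}\sigma(s)$, divide by $\eta^p$, and let $\eta\downarrow0$. □

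**Lemma 1.6.** *The convex, $p$-homogeneous function*
$$F_\ell(w)=\min\Big\{\frac1p\int_0^\ell(|y'|^p+|y|^p)\,ds:\ y(0)=w_1,\ y(\ell)=w_2\Big\}$$
*is of class $C^1$. Each $w\in\mathbb R^2$ has a unique profile of defect zero. It depends continuously on $w$ in $C^1$, and its force is $\nabla F_\ell(w)$. Moreover*
$$|w_1-w_2|^p\le p\ell^{p-1}F_\ell(w)\le|w_1-w_2|^p+\ell^p|w|^p,\tag{1.3}$$
$$|\nabla F_\ell(w)-\nabla F_\ell(\bar w)|\le C_\ell(|w|+|\bar w|)^{p-2}|w-\bar w|.\tag{1.4}$$
*If $A$ is admissible, then $\int\nabla F_\ell(w)\cdot b\ge0$ for every triple.*

*Proof.* Defect zero means
$$y'=j^{-1}\sigma,\qquad\sigma'=jy,\tag{1.5}$$
which is the Euler–Lagrange system of this strictly convex problem. For bounded $w$ the solutions are bounded in $W^{1,p}\times W^{1,p'}$, so by (1.5) they are precompact in $C^1$. Uniqueness gives continuity. Jensen's inequality and an affine test function give (1.3).

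Let $|w|=1$. The function $N=|y|^p+|\sigma|^{p'}$ satisfies $|N'|\le(p+p')N$, so it never vanishes. Thus the zeros of $y$ are simple. Also $y$ is not constant. By compactness, $\int_0^\ell|y|^{p-2}ds\le C_\ell$, and $|y'|\ge c_\ell$ on some interval of length $c_\ell$. Add to $y$ the continuous function that is affine on this interval and equals $k_1$ and $k_2$ on its two sides. Taylor's formula gives
$$F_\ell(w+k)\le F_\ell(w)+(-\sigma(0),\sigma(\ell))\cdot k+C_\ell|k|^2\qquad(|k|\le1).$$
With convexity and homogeneity, this identifies the gradient and shows that it is locally Lipschitz away from $0$. Homogeneity then gives (1.4). The last assertion follows from Lemma 1.5. □

## 2. Main results

For a triple put $h_k=|b_k|1_{\{|b_k|>K|w_k|\}}$, $k=1,2$. Let $\Theta=|w\wedge b|/|w|^2$ where $0<|b|\le2K|w|$, and $\Theta=0$ elsewhere. When the three points follow the flow, $\Theta$ measures the pointwise angular speed of $w$. The first theorem says that such rotation always dissipates energy.

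**Theorem 2.1.** *There is $\ell=\ell(p)$ such that the function*
$$H(w)=F_\ell(w_1,w_2)+F_\ell(-w_1,w_2-w_1)+F_\ell(-w_2,w_1-w_2)+|w_1|^p+|w_2|^p$$
*satisfies, for every admissible $A$ and every triple,*
$$\int\nabla H(w)\cdot b\ \ge\ c\int\big(h_1^p+h_2^p+|w|^p\Theta^{m+1}\big).\tag{2.1}$$

*Proof.* **(I) A reference solution.** Let $(Y,\Sigma)$ solve (1.5) on $[0,\infty)$, starting from $(1,0)$ if $p>2$ and from $(0,1)$ if $p<2$. Both components increase to infinity. Extend the solution to $\mathbb R$, with $Y$ even and $\Sigma$ odd if $p>2$, and the reverse if $p<2$. The quantity $\gamma=|Y|^p-(p-1)|\Sigma|^{p'}$ is a nonzero constant, and the half-linear Riccati substitution [8] gives
$$(\Sigma/jY)'=\gamma|Y|^{-p}\quad\text{where }Y\ne0.\tag{2.2}$$
Choose $\ell$ with $Y(\ell)=2$, and put
$$\Gamma=\{a(Y(\theta),Y(\theta+\ell)):\ a\ne0,\ -\ell\le\theta\le0\}.$$
This is the set $\{1/2\le w_1/w_2\le2\}$ if $p>2$, and $\{w\ne0:w_1w_2\le0\}$ if $p<2$. On $\Gamma$, the parameters $a,\theta$ are continuous functions of $w$, and $|a|$ is comparable to $|w|$.

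**(II) Turning the force at small cost.** Let $w\in\Gamma$, let $\delta\neq0$ be small, and put $\varepsilon=|\delta|^{1/m}$. We construct a profile for $w$ with
$$\begin{aligned}\mathrm{force}&=\nabla F_\ell(w)+\gamma|a|^{p-2}\delta\,(-w_2,w_1)+O(\delta^2|w|^{p-1}),\\ \mathrm{defect}&\le C\varepsilon^{m+1}|w|^p.\end{aligned}\tag{2.3}$$
By homogeneity assume $a=1$. Put $\theta_1=\theta+\delta w_1w_2$. Since $Y$ is locally Lipschitz, for $s$ between $\theta$ and $\theta_1$ we have
$$Y(s)=w_1(1+O(\delta)),\qquad Y(s+\ell)=w_2(1+O(\delta)).\tag{2.4}$$
Take an interval $I\subset[0,\ell]$ of length $\varepsilon$ containing $-\theta$, say the leftmost one. Let $\phi$ pass affinely on $I$ from $w_1/Y(\theta_1)$ to $w_2/Y(\theta_1+\ell)$ and be constant on either side. If $w_1w_2=0$, read the undefined quotient as its limit in $\theta$; the estimates below persist by continuity. Then $\phi=1+O(\delta)$ and $|\phi'|\le C\varepsilon^{m-1}$. Define
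$$y(s)=\phi(s)Y(s+\theta_1),\qquad\sigma(s)=j(\phi(s))\,\Sigma(s+\theta_1).$$
By (2.2) and (2.4),
$$\sigma(0)=j(w_1)\,(\Sigma/jY)(\theta_1)=\Sigma(\theta)+\gamma\delta w_2+O(\delta^2),$$
and likewise $\sigma(\ell)=\Sigma(\theta+\ell)+\gamma\delta w_1+O(\delta^2)$. This is the formula for the force.

Off $I$ the system (1.5) holds. On $I$ we have $|s+\theta_1|\le C\varepsilon$ and
$$y'=j^{-1}\sigma+\phi'\,Y(s+\theta_1),\qquad\sigma'=jy+(j\phi)'\,\Sigma(s+\theta_1).$$
If $p>2$, then $\Sigma(s+\theta_1)=O(\varepsilon)$. Hence $\sigma=O(\varepsilon)$, $y'=O(\varepsilon^{m-1})$ and $\sigma'-jy=O(\varepsilon^m)$.

If $p<2$, then $Y(s+\theta_1)=O(\varepsilon)$ and $\sigma$ is close to $1$. Hence $y=O(\varepsilon)$, $\sigma'=O(\varepsilon^{m-1})$ and $\sigma-j(y')=O(\varepsilon^m)$.

In both cases $\kappa(y',\sigma)+\kappa(y,\sigma')\le C\varepsilon^m$ on $I$, which proves (2.3).

**(III) Conclusion.** Let $\Omega_0=\{w\in\Gamma,\ |b|\le6K|w|,\ w\wedge b\ne0\}$, and put $\vartheta=|w\wedge b|/|w|^2$ there. On $\Omega_0$ use the profile of (II) with $\varepsilon=c_1\vartheta$, choosing the sign of $\delta$ so that $\gamma\delta\,(w\wedge b)<0$. Elsewhere use the profile of defect zero. Since $\delta^2\le\varepsilon^{m+1}$, Lemma 1.5 gives, for small $c_1$,
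$$\int\nabla F_\ell(w)\cdot b\ge\int_{\Omega_0}|w|^p(c\varepsilon^m\vartheta-C\varepsilon^{m+1})\ge c\int_{\Omega_0}|w|^p\vartheta^{m+1}.$$
Apply this with each of $v_0,v_1,v_2$ as base point. A change of base preserves $|w\wedge b|$ and changes $|w|$ and $|b|$ by factors between $1/\sqrt3$ and $\sqrt3$.

For three real numbers that are not all equal, some choice of base puts $w$ in $\Gamma$. If $p<2$, take the middle number. If $p>2$, take an extreme number farthest from the middle one. Adding the three inequalities and using (1.2) for $h_1,h_2$, we obtain (2.1). □

For the iteration (1.1) with positive steps, put $t_n=r_0+\dots+r_{n-1}$. On $[t_n,t_{n+1})$ define
$$\bar u(t)=x_n,\qquad\dot u(t)=-Ax_n,\qquad u(t)=x_n-(t-t_n)Ax_n.$$
We call $u$ the *polygon* of the iteration.

**Theorem 2.2.** *There is $c_0=c_0(p)>0$ with the following property. Let $A$ be admissible, $Az=0$, $\|x_0-z\|\le R$ and $T\ge1$. Let $u$ be a polygon on $[0,T]$ whose steps are at most $r\le c_0T^{-\nu}$. Then, for $0\le t\le T$,*
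$$\|u(t)-z\|\le(1+CrT^\nu)R,\qquad\int_0^T\|\dot u\|^2dt\le CR^2T^\nu.\tag{2.5}$$
*If $p>2$, then also $\|\dot u(t)\|\le CR(1+t)^{-1/(m+1)}$.*

*If $\tilde u$ is a second such polygon and $\ell>0$, then $\Psi(t)=\int F_\ell(u(t)-z,\tilde u(t)-z)$ satisfies*
$$\Psi(t)\le\Psi(0)+C_\ell R^p(rT^\nu+r^{m-1}).\tag{2.6}$$

*Proof.* Assume $z=0$. Consider three polygons, possibly shifted in time or identically zero. Form $w$ from them, and $\bar w$ from the corresponding step functions. Then $\bar w$ and $b=-\dot w$ are the functions attached to a triple. For $\Phi=H$ or $\Phi=F_\ell$,
$$\frac d{dt}\int\Phi(w)+\int\nabla\Phi(\bar w)\cdot b\ \le\ \mathrm{Err}:=\int\big|(\nabla\Phi(w)-\nabla\Phi(\bar w))\cdot b\big|.\tag{2.7}$$
Steps (I) and (II) treat $p>2$, and steps (III)–(V) treat $p<2$.

**(I) Doubling the time scale.** Put $\Delta_\tau u(t)=u(t)-u(t-\tau)$. Suppose that $r\le\tau$, $W\ge1$, $rW\le\tau^2$, and $\|\dot u\|\le\omega$ on $[t'-W-2\tau,t']\subset[0,T]$. We claim that some $t''\in J=[t'-W,t']$ satisfies
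$$\frac{\|\Delta_\tau u(t')\|}{\tau}\le\frac{\|\Delta_{2\tau}u(t'')\|}{2\tau}+C\omega\Big(\frac{\tau}{W^{1/(m+1)}}+\frac{rW}{\tau^2}\Big)^{1/p}.\tag{2.8}$$

Take any three shifts $u(t-s_i)$ with $s_i\in[0,2\tau]$. On $J$,
$$\|w\|+\|\bar w\|\le C\tau\omega,\qquad\|w-\bar w\|\le Cr\omega,\qquad\|b\|\le C\omega.$$
By (1.4) and Hölder's inequality, $\mathrm{Err}\le Cr\tau^{p-2}\omega^p$. So (2.7) gives $\int_J\int\nabla H(\bar w)\cdot b\,dt\le C(\tau\omega)^p$.

For $0<\varepsilon\le1$ we have pointwise
$$|\bar w|^{p-2}|\bar w\wedge b|\le\varepsilon|\bar w|^p+\varepsilon^{-m}|\bar w|^p\Theta^{m+1}+C(h_1^p+h_2^p).$$
Replacing $\bar w$ by $w$ on the left changes its integral over $\Omega$ by at most $Cr\tau^{p-2}\omega^p$. With $\varepsilon=W^{-1/(m+1)}$, Theorem 2.1 yields
$$\int_J\int|w|^{p-2}|w\wedge\dot w|\,dt\le C(\tau\omega)^pW^{m/(m+1)}.\tag{2.9}$$

For $0\le a\le\tau$ let $x=\Delta_\tau u(t)$ and $y=\Delta_\tau u(t-a)$. Differentiation gives the pointwise identity
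$$\partial_a|y-x|^p=-\partial_t\big[y\,j(y-x)\big]-(p-1)|y-x|^{p-2}(y\dot x-x\dot y).\tag{2.10}$$
To bound the last term, fix a point of $\Omega$ and consider the four points $(u,\dot u)(t-s)$ of the plane, $s\in\{0,\tau,a,a+\tau\}$. Let $d$ be the spread of their first coordinates; we may assume $d>0$. Choose two points realizing $d$, and let $\Lambda$ be the largest value of $|w\wedge\dot w|$ among triples containing both.

All four points lie within vertical distance $\Lambda/d$ of the line through these two. Since shears preserve wedges, $|y\dot x-x\dot y|\le4\Lambda$. Also $|y-x|\le2d\le C|w|$ for these triples. Hence the last term of (2.10) is at most, in absolute value, a constant times a sum of integrands of the form (2.9).

Integrating (2.10) over $a$, $t$ and $\Omega$, we get
$$\int_J\|\Delta_\tau u(t-\tau)-\Delta_\tau u(t)\|^pdt\le C\tau(\tau\omega)^pW^{m/(m+1)}.$$
Choose $t''$ where the integrand is at most its mean. Accretivity, with the same error estimate as above, gives
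$$\|\Delta_\tau u(t')\|^p\le\|\Delta_\tau u(t'')\|^p+CrW\tau^{p-2}\omega^p.$$
Since $\Delta_{2\tau}u(t'')=\Delta_\tau u(t'')+\Delta_\tau u(t''-\tau)$, (2.8) follows.

**(II) Summing over scales.** Let $R_1=\max_{[0,T]}\|u\|$. Fix $t\le T$ and put
$$\omega=\sup_{[t/2,t]}\|\dot u\|,\qquad\tau_k=\frac{2^k}{24},\qquad s_k=\tau_kt^{-1/(m+1)},\qquad W_k=ts_k^{(m+3)/2}.$$
Then $\tau_kW_k^{-1/(m+1)}=s_k^{\nu/2}$ and $rW_k/\tau_k^2\le s_k^{(m-1)/2}$.

Starting at time $t$, apply (2.8) successively with $(\tau_k,W_k)$ for all $k\ge0$ such that $s_k\le\varepsilon_0$. The errors and the lengths $W_k$ are bounded by geometric series. Fix $\varepsilon_0=\varepsilon_0(p)$ so small that the errors total at most $\omega/8$ and all times used lie in $[t/2,t]$. The requirements $s_0\le\varepsilon_0$ and $W_0\ge1$ hold once $t\ge t_*(p)$.

For $t-\tau_0\le s\le t$ we have $\|\dot u(t)-\dot u(s)\|\le(\tau_0+2r)\omega\le\omega/8$. Therefore
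$$\|\dot u(t)\|\le\frac{\|\Delta_{\tau_0}u(t)\|}{\tau_0}+\frac\omega8\le\frac{2R_1}{\varepsilon_0t^{1/(m+1)}}+\frac\omega4\qquad(t\ge t_*).$$
For smaller $t$ use $\|\dot u\|\le R_1$. Thus the finite number $M=\sup_{[0,T]}(1+t)^{1/(m+1)}\|\dot u(t)\|$ satisfies $M\le CR_1+M/2$, and so $M\le CR_1$.

Accretivity gives $\frac d{dt}\|u\|^p\le CrR_1^{p-2}\|\dot u\|^2$, whence $R_1^p\le R^p+CrT^\nu R_1^p$. For small $c_0$ this proves (2.5) and the pointwise bound. For the triple $(0,u,\tilde u)$ we have $\mathrm{Err}\le C_\ell rR^{p-2}\|b\|^2$, which gives (2.6).

**(III) The discretization error for $p<2$.** Now $m=p$. On $[0,T]\times\Omega$ put
$$h=|\dot u|1_{\{|\dot u|>K|\bar u|\}},\qquad g=|\bar u|^{p/2-1}|\dot u|\,1_{\{0<|\dot u|\le K|\bar u|\}},$$
$$P=\int_0^T\!\!\int h^p\,dt,\qquad Q=\int_0^T\!\!\int g^2\,dt.$$
Both $P$ and $Q$ are finite.

For a triple with base point $0$ we have $|w_k-\bar w_k|\le r|b_k|$. By (1.4), each term $F_\ell$ contributes at most $C_\ell\min\{r|\bar w|^{p-2}|b|^2,\,r^{p-1}|b|^p\}$ to the integrand of Err. The terms $|w_k|^p$ obey the same bound in one variable. Looking at the larger of $|b_1|,|b_2|$, we obtain
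$$\mathrm{Err}\le C_\ell\sum_{k=1,2}\int(rg_k^2+r^{p-1}h_k^p),\tag{2.11}$$
where $g_k,h_k$ belong to the $k$-th polygon. In the same way, (1.2) gives $\frac d{dt}\|u\|^p\le-c\int h^p+Cr\int g^2$ for small $r$. Hence
$$\max_{[0,T]}\|u\|^p\le R_1^p:=R^p+CrQ,\qquad P\le CR_1^p.\tag{2.12}$$
Let $\mathcal R(t,s)=h(s)^p+|\bar w|^p\Theta^{p+1}$, formed from the triple $(0,\bar u(t),\bar u(s))$. By (2.1), (2.7), (2.11) and (2.12), for every shift $a$,
$$\int_{\{t:\ t,\,t+a\in[0,T]\}}\int\mathcal R(t,t+a)\,dt\le CR_1^p.\tag{2.13}$$

**(IV) A scalar estimate.** Fix a point of $\Omega$, and put $\tau=T^{1/(p+1)}$. Extend $g$ by zero. Let $\mathcal M$ be the uncentred Hardy–Littlewood maximal operator and $C_0$ its norm on $L^2(\mathbb R)$. Fix $D\ge3$ with $e^{Dp/2}\ge32C_0D$.

Suppose that $g(t)>0$ and that $\rho=\dot u(t)/\bar u(t)$ satisfies $D/|\rho|\le\min\{\tau,t,T-t\}$. We claim that
$$g(t)^2\le\frac{(\mathcal Mg)(t)^2}{4C_0^2}+C\int_{[t-\tau,t+\tau]\cap[0,T]}|s-t|^{p-2}\mathcal R(t,s)\,ds.\tag{2.14}$$
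By homogeneity let $\bar u(t)=1$, so that $g(t)=|\rho|\le K$. Let $I$ be the interval between $t$ and $t+D/\rho$, and let $\delta=\delta(p)$ be small. If $\int_I\mathcal R\,ds\ge\delta^{p+1}|\rho|^p$, then (2.14) holds because $|s-t|^{p-2}\ge(|\rho|/D)^{2-p}$ on $I$.

Otherwise, since $|\bar w|\ge1$, Hölder's inequality gives
$$\int_I\Theta\,ds\le\delta D,\qquad\int_Ih\,ds\le\delta DK\le1.$$
We show that $|u|$ reaches $e^D/4$ on $I$. Suppose it does not. Where $h=0$ we have $|u-\bar u|\le rK|\bar u|$, so $|\bar u|\le e^D$ and
$$|\dot u-\rho u|\le(1+e^{2D})\Theta+|\rho|rKe^D.$$
Where $h>0$ we have $|\dot u-\rho u|\le3h$. For small $\delta$ and $c_0$, it follows that $\int_I|\dot u-\rho u|\,ds\le1/4$ and $|u(t)-1|\le1/4$. Variation of constants then gives $u(t+D/\rho)\ge e^D/2$, a contradiction.

Consequently, on some subinterval of $I$, $|u|$ passes between $e^D/8$ and $e^D/4$ while staying between these values. At least $e^D/16$ of its variation there occurs where $h=0$, and at those times $g\ge e^{D(p/2-1)}|\dot u|$. Hence
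$$\mathcal Mg(t)\ge\frac{|\rho|e^{Dp/2}}{16D}\ge2C_0g(t),$$
which proves (2.14).

**(V) Absorption.** At every time not covered by (IV), the bound $|\rho|\le K$ gives
$$g(t)^2\le C|\bar u(t)|^p\big(\tau^{-2}+(1+t)^{-2}+(1+T-t)^{-2}\big).$$
Integrate this and (2.14) over $[0,T]\times\Omega$, and use (2.13):
$$Q\le\tfrac14Q+CR_1^p(\tau^{p-1}+T\tau^{-2}+1).$$
Thus $Q\le CT^\nu(R^p+CrQ)$, and $Q\le CT^\nu R^p$ for small $c_0$. By Hölder's inequality,
$$\|\dot u\|^2\le CR_1^{2-p}\int(g^2+h^p).$$
Together with (2.12) this proves (2.5). Finally, (2.6) follows from (2.7), (2.11) and Lemma 1.6. □

**Theorem 2.3.** *Let $A:E\to E$ be accretive and $L$-Lipschitz, $Az=0$ and $\|x_0-z\|\le R$.*

*(i) The solution of $u'=-Au$, $u(0)=x_0$, satisfies*
$$\|Au(t)\|\le\frac{CLR}{(1+Lt)^{1/(m+1)}}.$$

*(ii) There is $c_1=c_1(p)>0$ such that, for every $N\ge1$, the iteration (1.1) with constant step $c_1L^{-1}N^{-1/(2m')}$ satisfies*
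$$\min_{n<N}\|Ax_n\|\le\Big(\frac1N\sum_{n<N}\|Ax_n\|^2\Big)^{1/2}\le\frac{CLR}{N^{1/(2m)}}.$$
*If $p>2$, the same bound holds for $\|Ax_N\|$.*

*Proof.* Let $L=1$. As the step tends to zero, Euler polygons converge to the flow, so the flow satisfies (2.5). Its residual is nonincreasing and at most $R$, and $\nu-1=-2/(m+1)$. This gives (i).

For (ii), let $r$ be the step and put $T=Nr=c_1N^{(m+1)/(2m)}$. Then $rT^\nu=c_1^{1+\nu}\le c_0$ for small $c_1$, and Theorem 2.2 applies if $T\ge1$. The boundedly many remaining values of $N$ are absorbed in $C$. □

Lemma 1.1 and Theorem 2.3(i) give, for admissible $A$, positive steps and $n<k$,
$$\|Ax_k\|\le C\|x_n-z\|(t_k-t_n)^{-1/(m+1)}+\sum_{i=n}^{k-1}r_i^2\|Ax_i\|.\tag{2.15}$$

**Theorem 2.4.** *Let $A:E\to E$ be Lipschitz and accretive with a zero. Suppose that $r_n>0$, $\sum r_n=\infty$ and $r_n=O(n^{-a})$ for some $a>1/(2m')$. Then, for every $x_0$, the sequence (1.1) converges weakly to a zero of $A$, and $Ax_n\to0$.*

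*Proof.* We may assume that $A$ is admissible and $a<1$.

**(I) Asymptotic nonexpansiveness.** Since $t_n=O(n^{1-a})$, we have $r_n=O(t_n^{-a/(1-a)})$, and $a/(1-a)>\nu$. Put
$$V_{n,k}=(I-r_{k-1}A)\cdots(I-r_nA).$$
Divide $[t_n,\infty)$ into blocks, a block starting at $t$ ending at the first grid point beyond $2t$. If $T$ is the length and $r$ the largest step of a block, the sum of $rT^\nu+r^{m-1}$ over the blocks tends to zero as $n\to\infty$. By (2.5), for every zero $z$,
$$\|V_{n,k}x-z\|\le(1+o(1))\|x-z\|.$$
Here and below $o(1)$ refers to $n\to\infty$ and is uniform in $k>n$.

Now sum (2.6) over the blocks and use (1.3). Letting first $n\to\infty$ and then $\ell\to0$, we obtain, uniformly for bounded $x,y$,
$$\|V_{n,k}x-V_{n,k}y\|\le\|x-y\|+o(1).\tag{2.16}$$

**(II) Cluster points are zeros.** By (I), $\|x_n-z\|$ converges for every zero $z$. In (2.15) let $k\to\infty$ with $t_k-t_n\in[T,T+1]$, and then let $T\to\infty$. This gives $Ax_k\to0$. By Lemmas 1.1 and 1.2, each weak cluster point is fixed by every $U(t)$, so it is a zero.

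**(III) There is only one cluster point.** We follow Reich [13]. Let $z_1,z_2$ be cluster points, $0<\lambda<1$, $y_n=\lambda x_n+(1-\lambda)z_1$ and $d=\lim\|x_n-z_1\|$. By (2.16),
$$\|V_{n,k}y_n-z_1\|\le\lambda d+o(1),\qquad\|V_{n,k}y_n-x_k\|\le(1-\lambda)d+o(1).$$
Uniform convexity gives $V_{n,k}y_n-y_k=o(1)$. Hence $\|y_k-z_2\|\le\|y_n-z_2\|+o(1)$, so $\|y_n-z_2\|$ converges. As $\lambda\to0$, uniformly in $n$,
$$\|y_n-z_2\|^p=\|z_1-z_2\|^p+p\lambda\langle x_n-z_1,j(z_1-z_2)\rangle+o(\lambda).$$
Therefore $\langle x_n,j(z_1-z_2)\rangle$ converges, which forces $z_1=z_2$. □

The next theorem shows that the three exponents cannot be improved.

**Theorem 2.5.** *Let $E=\ell^p$ or $L^p(0,1)$. There is a linear admissible $A$ with the following properties.*

*(i) For each $t\ge0$, some unit vector $x_0$ satisfies $\|AU(t)x_0\|\ge c(1+t)^{-1/(m+1)}$.*

*(ii) For each $N\ge1$, some unit vector $x_0$ satisfies $\min_{n\le N}\|Ax_n\|\ge cN^{-1/(2m)}$ for every choice of real steps in (1.1).*

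*(iii) If $r_n=r_0(n+1)^{-a}$ with $r_0>0$ and $0\le a<1/(2m')$, then (1.1) is unbounded for some $x_0$.*

*Proof.* For $n\ge4$ and $\theta=2\pi/n$, we construct an admissible circulant matrix $B_n$ on $\ell^p_n$ whose eigenvalue $\lambda_n$ on $(e^{ik\theta})_k$ satisfies
$$c/n\le|\lambda_n|\le C/n,\qquad0\le\operatorname{Re}\lambda_n\le Cn^{-m-1}.\tag{2.17}$$
The transpose of an admissible matrix is admissible on the dual space. So in steps (I)–(III) we assume $p<2$.

Fix $\alpha$ with $p+1<\alpha<\min\{3,2p\}$, and put $\beta=\alpha/p\in(1,2)$. Let $P_1,P_2\ge1$ be independent random variables with
$$\mathbb P(P_1>t)=t^{1-p},\qquad\mathbb P(P_2>t)=t^{2-\alpha}\qquad(t\ge1).$$
Put $h=h_0P_1P_2$, where $h_0\ge1$ is chosen below. For an $n$-periodic sequence $x$, let $\tilde x$ be its piecewise affine interpolant. Define matrices $D,M$ by
$$\langle Dx,y\rangle=\int_0^n\tilde x'\tilde y\,ds,\qquad\langle Mx,y\rangle=\int_0^n\tilde x'\tilde y'\,ds-\mathbb E\,h^{-2}\int_0^n\Delta_h\tilde x\,\Delta_h\tilde y\,ds.$$
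Both are circulant and bounded independently of $n$, and $M$ is symmetric.

Fix $x$, write $v=\tilde x$, and put
$$d_k=|x_{k+1}-x_k|,\qquad a_k=|x_k|+|x_{k+1}|,\qquad\Lambda=\sum_{k\bmod n}d_k^\alpha a_k^{p-\alpha}.$$
Terms with $d_k=0$ are read as zero.

**(I) A dissipation estimate.** We show, with $c$ independent of $h_0$, that
$$\int_0^nv'(jv)'\,ds-\mathbb E\,h^{-2}\int_0^n\Delta_hv\,\Delta_h(jv)\,ds\ge c\Lambda.\tag{2.18}$$
We count pairs of points separated by two levels, a device familiar from nonlocal characterizations of Sobolev spaces [12]. For $a<b$,
$$(b-a)(jb-ja)=\iint_{a<\xi<\eta<b}(j'(\xi)+j'(\eta))\,d\xi\,d\eta.$$
If the levels $\xi<\eta$ lie between $v(s-h)$ and $v(s)$, then $[s-h,s]$ contains an interval $I$ on which $v$ passes from one level to the other, staying strictly between them inside $I$. Such intervals have disjoint interiors. For a given $I$, the relevant $s$ have measure at most
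$$(h-|I|)_+\le\frac1{\eta-\xi}\int_I\big(h|v'|-(\eta-\xi)\big)_+ds.$$
Sum over $I$ modulo the period and integrate over the levels. Substituting $\xi=v-h|v'|\xi_1$ and $\eta=v+h|v'|\eta_1$, we obtain, for fixed $h$,
$$h^{-2}\int_0^n\Delta_hv\,\Delta_h(jv)\,ds\le\int_0^nv'^2\,\mathbb E\,j'(v+h|v'|Z)\,ds.$$
Here $Z$ is an independent symmetric variable with density $\log(1/|t|)-1+|t|$ on $[-1,1]$.

With a random sign, the substitution $t\mapsto1/t$ gives
$$\mathbb E\,j'(1\pm aP_1)=\frac{p-1}2\int_{-1}^1j'(a+t)\,dt=j'(1)(1-\chi(a)),$$
where $\chi(a)=1-\frac12(j(1+a)+j(1-a))$. As $p<2$, the function $\chi$ increases strictly from $\chi(0)=0$. So the left side of (2.18) is at least
$$\int_0^nv'^2j'(v)\,\mathbb E\,\chi\Big(\frac{h_0P_2|Z||v'|}{|v|}\Big)ds\ge c\int_0^nv'^2|v|^{p-2}\min\Big\{1,\frac{|v'|}{|v|}\Big\}^{\alpha-2}ds.$$
On $[k,k+1]$ we have $|v|\le a_k$ and $|v'|=d_k\le a_k$. This proves (2.18).

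**(II) The interpolation error.** Put $\zeta=\widetilde{jx}-jv$. On $[k,k+1]$,
$$|\zeta|\le Cd_k^2a_k^{p-3}.$$
This follows from Taylor's formula if $d_k\le a_k/2$, and is immediate otherwise. Since $\int_0^nv'\,jv\,ds=0$ and $\alpha<3$, we get $|\langle Dx,jx\rangle|\le C\Lambda$. Also $\int_0^nv'\zeta'\,ds=0$, because $\zeta$ vanishes at the integers.

Put $\delta_k=d_ka_k^{1/\beta-1}$ and $\sigma_k=\sum_{|i-k|\le h+1}\delta_i$. Over one period, $\sum\delta_k^\alpha=\Lambda$ and $\sum\sigma_k^\alpha\le(5h)^\alpha\Lambda$. The function $|v|^{1/\beta}\operatorname{sgn}v$ varies by at most $C\delta_k$ on $[k,k+1]$. Hence, for $s$ in this interval,
$$|v(s\pm h)-v(s)|\le C(\sigma_ka_k^{1-1/\beta}+\sigma_k^\beta).$$
Using $\delta_k\le a_k^{1/\beta}$ and $\alpha<3$, we deduce
$$|v(s\pm h)-v(s)|\,|\zeta(s)|\le C(\sigma_k\delta_k^{\alpha-1}+\sigma_k^\beta\delta_k^{\alpha-\beta}).$$
Moving the difference from $\zeta$ to $v$ and applying Hölder's inequality gives
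$$\Big|\int_0^n\Delta_hv\,\Delta_h\zeta\,ds\Big|\le Ch^\beta\Lambda.$$
Therefore $\langle Mx,jx\rangle\ge(c-Ch_0^{\beta-2})\Lambda$. Fix $h_0=h_0(p)$ so that this coefficient is positive. Then $D+C_1M$ is accretive for a large $C_1=C_1(p)$. Dividing by a constant, we obtain an admissible $B_n$.

**(III) The eigenvalue.** On $x_k=e^{ik\theta}$, the matrix $D$ has eigenvalue $i\sin\theta$. The eigenvalue $\eta$ of $M$ is real and nonnegative, since $M$ is symmetric and accretive. The Fourier coefficient of $\tilde x$ at $e^{i\theta s}$ is $\operatorname{sinc}^2(\theta/2)$, where $\operatorname{sinc}t=(\sin t)/t$. By Bessel's inequality,
$$\eta\le\theta^2\big(1-\operatorname{sinc}^4(\theta/2)\,\mathbb E\operatorname{sinc}^2(h\theta/2)\big)\le C\theta^2\,\mathbb E\min\{1,h^2\theta^2\}.$$
Since $\alpha-2>p-1$, we have $\mathbb P(h>t)\le\mathbb E(h_0P_2/t)^{p-1}\le Ct^{1-p}$. Thus $\eta\le C\theta^{p+1}$, which proves (2.17).

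**(IV) The lower bounds.** Let $A=\bigoplus_{n\ge4}B_n$ on $\ell^p$. On $L^p(0,1)$, which is isometric to $L^p((0,1);\ell^p)$, let it act pointwise. For each $n$ there is an invariant plane, uniformly isomorphic to $\mathbb C$, on which $A$ is multiplication by $\lambda_n$.

On this plane the residual of the flow is comparable to $|\lambda_n|e^{-t\operatorname{Re}\lambda_n}$. Taking $n$ of order $(1+t)^{1/(m+1)}$ gives (i).

For every real $r$,
$$|1-r\lambda_n|^2\ge1-\frac{(\operatorname{Re}\lambda_n)^2}{|\lambda_n|^2}\ge1-Cn^{-2m}.$$
Taking $n$ to be a large constant times $N^{1/(2m)}$, rounded up, gives (ii).

For (iii), when $n$ is large,
$$\log\prod_{k<N}|1-r_k\lambda_n|\ge cn^{-2}\sum_{k<N}r_k^2-Cn^{-m-1}\sum_{k<N}r_k.$$
Take $n=\lceil\rho N^{a/(m-1)}\rceil$ with $\rho$ large and fixed. The right side is at least a positive multiple of $N^{1-2am'}$, which tends to infinity. The uniform boundedness principle gives an unbounded orbit. □

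Finally, blocks of Mann steps can take the place of the resolvent in the common element problem of [4].

**Theorem 2.6.** *Let $A:E\to E$ be Lipschitz and accretive, $S:E\to E$ nonexpansive, and $f$ a contraction of $E$. Assume that $\mathcal C=\operatorname{Fix}S\cap A^{-1}(0)\ne\emptyset$. Let $\alpha_n\in(0,1)$, $r_n>0$ and $N_n\in\mathbb N$ satisfy*

*(i) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

*(ii) $N_nr_n\to\infty$ and $r_n(N_nr_n)^\nu=o(\alpha_n)$.*

*Then the sequence defined by*
$$v_n=(I-r_nA)^{N_n}x_n,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\frac{v_n+Sv_n}2$$
*converges strongly to a point $z\in\mathcal C$ with $\langle f(z)-z,j(y-z)\rangle\le0$ for all $y\in\mathcal C$.*

*Proof.* Assume that $A$ is admissible, and let $\theta<1$ be the Lipschitz constant of $f$. Theorem 2.3 gives $\operatorname{Fix}U(1)=A^{-1}(0)$. By strict convexity, $W=(S+U(1))/2$ has fixed point set $\mathcal C$. Take $z$ from Lemma 1.3; constant sequences show that it satisfies the stated inequality.

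By (2.5), $\|v_n-z\|\le(1+o(\alpha_n))\|x_n-z\|$. Hence, for large $n$,
$$\|x_{n+1}-z\|\le\big(1-\tfrac12(1-\theta)\alpha_n\big)\|x_n-z\|+\alpha_n\|f(z)-z\|.$$
So the $x_n$ and the intermediate Mann iterates are bounded. Applying (2.15) to the end of each block gives $Av_n\to0$.

Put $d_n=\|x_n-z\|^p$ and $\gamma_n=\|v_n-z\|^p-\|\frac12(v_n+Sv_n)-z\|^p\ge0$. Convexity gives
$$d_{n+1}\le(1-(1-\theta^p)\alpha_n)d_n+\alpha_n\delta_n,$$
$$\delta_n=p\langle f(z)-z,j(x_{n+1}-z)\rangle-(1-\alpha_n)\gamma_n/\alpha_n+o(1).$$
Along any subsequence with $\delta_n\ge0$ we have $\gamma_n\to0$, so $v_n-Sv_n\to0$ by uniform convexity. Along it, therefore, $x_{n+1}-v_n\to0$ and $x_{n+1}-Wx_{n+1}\to0$. Lemma 1.3 yields $\limsup\delta_n\le0$. Since $\sum\alpha_n=\infty$, we conclude that $d_n\to0$. □
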